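# Root-n Estimation Without Complete Cases from Multivariate Partly Interval-Censored Data

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study estimation of the joint distribution function of $d$ failure times when, for each subject, some times are observed exactly and the others are interval-censored. The failure times have a density on the unit cube that is bounded away from zero and infinity. The examination times are recorded, are independent of the failure times, and satisfy upper and lower density bounds. We find the minimax risk at an interior point, up to constant factors, for every collection of observation patterns and all sample sizes. When each pattern has a positive share of the data, the rate is governed by the largest probability $\tau$ with which a mixture of the patterns observes each coordinate exactly. With separated examinations, the risk is of order $n^{-1/2}$ if and only if $\tau>1/2$. Otherwise it is $n^{-1/(3-2\tau)}$ times an explicit power of $\log n$. Root-$n$ estimation is therefore possible even when no subject is completely observed. For $\tau>1/2$ and examinations covering the whole time range, we construct an efficient estimator with a Gaussian limit process and a consistent bootstrap, without smoothness or separation conditions. For the simplest design with $\tau=1/2$, and continuous densities, we obtain a normal limit at rate $(n/\log n)^{1/2}$ with an explicit optimal variance.

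**Keywords and phrases:** Asymptotic efficiency, bootstrap, current status data, fractional covering, interval censoring, minimax risk, multivariate failure times.

## 1. Introduction and description of the data

Let $T_i=(T_{i1},\dots,T_{id})$, $i=1,\dots,n$, be independent vectors of failure times with distribution function $F$ and density $f$ on $[0,1]^d$. When $d=1$, current status data allow estimation of $F$ at rate $n^{1/3}$ (Groeneboom and Wellner (1992)). Huang (1999) showed that a positive fraction of exact observations changes this completely: the nonparametric maximum likelihood estimator (NPMLE) converges at rate $n^{1/2}$ to a Gaussian process, is efficient, and can be bootstrapped. When $d>1$, a subject can be observed exactly in some coordinates and censored in others. We ask how much exact observation is needed for conclusions like Huang's, and what can be achieved with less.

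The subjects form $q$ independent samples of sizes $n_1,\dots,n_q\ge1$, with $n=\sum n_s$. In sample $s$, the coordinates in a set $E_s\subset\{1,\dots,d\}$ are observed exactly. The others are censored in one of two ways.

(i) *"Case 1" data.* Each coordinate $j\notin E_s$ is examined once, and we learn whether failure has occurred.

(ii) *General data.* Coordinate $j\notin E_s$ has $m_{sj}\ge1$ examination times. They cut $[0,1]$ into intervals, and we learn which interval contains $T_{ij}$.

Write $U_i$ for the list of all examination times of subject $i$. The lists are independent of one another and of the failure times, and have an unknown law $G_s$ in sample $s$. We assume that the whole list is recorded, including examinations scheduled after a failure.

For example, one cohort may have registry dates for a first disease and a prevalence survey for a second, while another cohort has the reverse. In a family study, age at onset may be known for the proband while only current status is known for a sibling. Neither study need contain a complete case, that is, a subject with all coordinates exact.

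The existing root-$n$ theory for such problems rests on complete cases. This is so in Huang (1999), in the mixture models of Van der Vaart (1994), and in the missing data models of Robins, Rotnitzky and Zhao (1994) and Berrett (2024). At the other extreme lie multivariate current status data. There Song (2001) gave a bivariate lower bound of order $n^{-1/3}$, Groeneboom (2013) attained that order for smooth distributions, and Gao and Wellner (2013) bounded the Hellinger error of the NPMLE. When one coordinate is always censored and the other is a continuous mark, the NPMLE is in general inconsistent (Maathuis and Wellner (2008)). We know of no earlier rate theory for data in which the exact coordinates vary between subjects and complete cases are absent.

In this paper, we show that the problem is governed by the number

$$\tau=\max_{\pi}\ \min_{1\le j\le d}\ \sum_{s:\,j\in E_s}\pi_s, \tag{1.1}$$

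where $\pi$ ranges over probability vectors on the samples. Its reciprocal is the fractional covering number of $E_1,\dots,E_q$. Suppose that the density bounds of Section 3 hold, the samples have comparable sizes, and examinations are separated. Then root-$n$ estimation of $F(t)$ is possible exactly when $\tau>1/2$, that is, when the samples can be reweighted so that *each coordinate is exact for a strict majority of subjects*. Below this threshold the exponent is $1/(3-2\tau)$. The two univariate rates are the cases $\tau=0$ and $\tau=1$. We also find all logarithmic factors, and develop efficient inference above the threshold and for the bivariate design at the threshold. Our estimator is defined by a convex program. We make no claims about the NPMLE.

An identity suggests why complete cases can be dispensed with. Put $y=t-x$ and write

$$1_{[x<t]}=\sum_{j=1}^d 1_{[y>0]}\,\frac{y_j}{y_1+\cdots+y_d}.$$

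The $j$th term is the integral of its derivative in $y_j$. Its mean can therefore be estimated without bias from subjects for whom only coordinate $j$ is censored. The derivative is of order $1/|y|$, which is square integrable when $d\ge3$ and just fails to be when $d=2$.

## 2. Definition of the estimator

Norms refer to Lebesgue measure unless stated otherwise. Fix $M\ge2$, and let $\mathcal F$ be the class of densities on $[0,1]^d$ with $1/M\le f\le M$. Put $h_t(x)=1_{[x\le t]}$, so that $F(t)=\int h_tf$.

For subject $i$ in sample $s$, let $\mathcal A_i$ be the $\sigma$-field on $[0,1]^d$ generated by the coordinates in $E_s$ and the examination intervals of the other coordinates. Call a function $\psi_i$ *admissible* if it is $\mathcal A_i$-measurable. Then $\psi_i(T_i)$ can be computed from the data.

Let $h$ be bounded, let $\lambda\ge1$, and let $w$ be a weight function with $1/M\le w\le M$. For a constant $c$ and admissible $\psi_1,\dots,\psi_n$, define

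$$Q_\lambda(c,\psi)=\lambda\sum_i\int\psi_i^2w+\Big\|h-c-\sum_i\psi_i\Big\|_1^2+\lambda^2\max_i\|\psi_i\|_\infty^2 .$$

Choose $(\hat c,\hat\psi)$ whose value $\hat Q$ is within $n^{-2}$ of the infimum, and estimate $\int hf$ by

$$\hat\theta_\lambda(h)=\hat c+\sum_i\hat\psi_i(T_i).$$

Averaging over fine dyadic cubes in the exact coordinates shows that the infimum can be taken over rational $c$ and step functions with rational values. This family is countable, so $(\hat c,\hat\psi)$ can be chosen as a measurable function of $w$ and the $U_i$. No knowledge of the $G_s$ is required.

We use Bernstein's inequality in the following form (Pinelis (1994)). If $X_i$ are independent and centered in a separable Hilbert space, with $\|X_i\|\le B$ and $\sum E\|X_i\|^2\le V$, then

$$P\Big(\Big\|\sum X_i\Big\|>(2Vz)^{1/2}+Bz\Big)\le2e^{-z},\qquad z>0. \tag{2.1}$$

With $\hat\rho=h-\hat c-\sum\hat\psi_i$, the error of the estimator is

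$$\hat\theta_\lambda(h)-\int hf=\sum_i\Big\{\hat\psi_i(T_i)-\int\hat\psi_if\Big\}-\int\hat\rho f. \tag{2.2}$$

Suppose $f\in\mathcal F$ and $w$ is independent of the $T_i$ and $U_i$. Applying (2.1) conditionally on $w$ and the $U_i$ gives, for $y>0$,

$$P\Big(\Big|\hat\theta_\lambda(h)-\int hf\Big|>\{M+M(2y)^{1/2}+2y\}\hat Q^{1/2}\Big)\le2e^{-\lambda y}. \tag{2.3}$$

So the estimator comes with a confidence interval valid at every sample size.

The construction follows the minimax linear estimators of Donoho (1994) and the balancing weights of Hirshberg and Wager (2021). That minimax rates for linear functionals reduce to a modulus of continuity is due to Donoho and Liu (1991); see also Polyanskiy and Wu (2019), who apply the principle to univariate interval censoring. Our task is to evaluate the risk for the present data and to find the limit laws.

To estimate $F$ on a box $\mathcal T$, divide each side into $2^m$ equal parts, and let $[t]_m$ be the largest grid point not exceeding $t$. With $m_n=\lceil\log_2n\rceil$ and $h_{[t]_{-1}}=0$, define

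$$\widehat F_n(t)=\sum_{m=0}^{m_n}\hat\theta_1\big(h_{[t]_m}-h_{[t]_{m-1}}\big),\qquad \widetilde F_n(t)=\hat\theta_{\log n}\big(h_{[t]_{m_n}}\big).$$

These functions need not be monotone.

For rates of convergence we take $w=1$. For efficiency we use a *pilot weight*, constructed as follows. Set aside $\lceil n_s^{1/2}\rceil$ subjects from each sample. From them, compute $\hat\theta_1(h_t)$ with weight $1$ on the grid of mesh $1/\lceil\log n\rceil$ in $[0,1]^d$. Take differences to obtain a histogram, and truncate it to $[1/M,M]$. The result is used as $w$ for the remaining subjects, whose numbers we again denote by $n_s$ and $n$.

## 3. Minimax risk and asymptotic distribution

Fix a closed box $\mathcal T$ with nonempty interior and a number $\eta>0$. Let $J_j$ be the set of real numbers within $\eta$ of the $j$th side of $\mathcal T$, and suppose $J_j\subset[0,1]$. Divide the censored coordinates of sample $s$ into a *separated* class $S_s$ and a *non-separated* class $N_s$. Examination times need not be listed in increasing order.

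**Assumption (A1):** $f\in\mathcal F$.

**Assumption (A2):** In each sample one can select one examination time for each $j\in S_s$, and two for each $j\in N_s$, whose joint law is at least $M^{-1}$ times Lebesgue measure on $\prod_{j\in S_s}J_j\times\prod_{j\in N_s}J_j^2$.

**Assumption (A3):** Any two examination times of a coordinate in $S_s$ are at least $\eta$ apart. For every selection of one time for each $j\in S_s$, and one or two for each $j\in N_s$, the joint law is at most $M$ times Lebesgue measure on the corresponding product of the $J_j$.

For instance, (A2) and (A3) hold for independent uniform examination times, with $S_s$ consisting of the coordinates examined once. If the $J_j$ are disjoint, they also allow several coordinates to be examined at the same visits. Upper bounds on the risk use (A2), and lower bounds use (A3).

For $\ell\in\mathbb N^d$, where $\mathbb N=\{0,1,\dots\}$, put $|\ell|=\sum\ell_j$ and

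$$I(\ell)=\sum_{s=1}^qn_s\prod_{j=1}^d\iota_{sj}(\ell_j),\qquad
\iota_{sj}(k)=\begin{cases}2^k,&j\in E_s,\\2^{-k},&j\in S_s,\\(1+k)2^{-k},&j\in N_s.\end{cases}$$

This measures the information about a perturbation of $F$ on a box with sides $2^{-\ell_j}$. Let $R_\lambda$ be the positive solution of

$$R_\lambda^2=\sum_{\ell\in\mathbb N^d}\min\Big\{\frac{\lambda}{I(\ell)},\,R_\lambda2^{-|\ell|}\Big\}. \tag{3.1}$$

After division by $R_\lambda$, the right side is continuous, positive, nonincreasing and at most $2^d$. Hence the solution exists and is unique. The term $\ell=0$ shows that $\min\{1,(\lambda/n)^{1/2}\}\le R_\lambda\le2^d$.

We write $\lesssim$ and $\asymp$ for bounds up to constants that do not depend on the sample sizes or on $t$. In Theorems 3.1 and 3.2, minimax risk refers to expected absolute error over $\mathcal F$, and the lower bounds hold even when the $G_s$ are known.

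**THEOREM 3.1.** *(Arbitrary sample sizes.) Suppose (A2) and (A3) hold. For all $n_1,\dots,n_q\ge1$ and $t\in\mathcal T$,*

$$\inf_{\tilde\theta}\sup_{f\in\mathcal F}E|\tilde\theta-F(t)|\ \asymp\ \sup_{f\in\mathcal F}E|\hat\theta_1(h_t)-F(t)|\ \asymp\ R_1 .$$

To obtain explicit rates we require that no sample be negligible.

**Assumption (A4):** $n_s/n\to\alpha_s>0$ for each $s$.

By linear programming duality, (1.1) can be written as

$$\tau=\min\Big\{\max_s\sum_{j\in E_s}y_j:\ y\ge0,\ \sum_jy_j=1\Big\}. \tag{3.2}$$

Let $Y$ be the polytope of minimizers in (3.2), and let $\kappa$ be its dimension.

**THEOREM 3.2.** *(Rates of convergence.) Suppose (A2), (A3) and (A4) hold and every $N_s$ is empty.*

*(i) The minimax risk at $t\in\mathcal T$ is of order*

$$r_n=\begin{cases}n^{-1/2},&\tau>1/2,\\ n^{-1/2}(\log n)^{(\kappa+1)/2},&\tau=1/2,\\ \{n^{-1}(\log n)^{\kappa(2-2\tau)}\}^{1/(3-2\tau)},&\tau<1/2.\end{cases}$$

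*(ii) The minimax risk in the supremum norm on $\mathcal T$ is of order $n^{-1/2}$ if $\tau>1/2$, and of order $r_n(\log n)^{1/(3-2\tau)}$ if $\tau\le1/2$. These orders are attained by $\widehat F_n$ and $\widetilde F_n$, respectively.*

*(iii) If $\tau\le1/2$, the information for $F(t)$, $t\in\mathcal T$, is zero at every $f\in\mathcal F$. More precisely, the Cramér–Rao bounds at $\varepsilon=0$ in the submodels $f+\varepsilon\dot f$ are unbounded as $\dot f$ ranges over smooth functions with integral zero.*

*If the $N_s$ are not all empty, the minimax risk at $t$ is still of order $n^{-1/2}$ for $\tau>1/2$, and is $n^{-1/(3-2\tau)+o(1)}$ for $\tau\le1/2$.*

Part (iii) shows that the threshold for regular root-$n$ estimation cannot be lowered by assuming more derivatives of $f$. Above the threshold, analogues of Huang's three conclusions hold. For these we drop (A3) and ask that examinations cover the whole time range.

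**Assumption (A2)\*:** In each sample one can select one examination time for each censored coordinate so that their joint law is at least $M^{-1}$ times Lebesgue measure on the unit cube.

Let $\mathcal H$ be the Hilbert space of $q$-tuples $\xi=(\xi_s(U,x))$, each component admissible in $x$ for sample $s$, with

$$\|\xi\|_{\mathcal H}^2=\sum_s\alpha_s\iint\xi_s(U,x)^2f(x)\,dx\,dG_s(U).$$

Consider the integral equation

$$\sum_s\alpha_s\int\xi_s(U,x)\,dG_s(U)=h_t(x)-F(t)\quad\text{for almost all }x. \tag{3.3}$$

**THEOREM 3.3.** *(Above the threshold.) Suppose (A1), (A2)\* and (A4) hold and $\tau>1/2$. Compute $\widehat F_n$ on $[0,1]^d$ with the pilot weight.*

*(i) For each $t$, equation (3.3) has a solution $\xi^t$ of least norm in $\mathcal H$. It is the efficient influence function for $F(t)$, and $\widehat F_n(t)$ is asymptotically linear with this influence function.*

*(ii) In the supremum norm, $n^{1/2}(\widehat F_n-F)\Rightarrow_DZ$, where $Z$ is a continuous centered Gaussian process with covariance $\langle\xi^t,\xi^{t'}\rangle_{\mathcal H}$.*

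*(iii) Let $\Psi_i^t$ be the sum of the functions $\hat\psi_i$ over the terms defining $\widehat F_n(t)$, and let $\epsilon_i$ be independent random signs. Conditionally on the data,*

$$n^{1/2}\sum_i\epsilon_i\Psi_i^{\,\cdot}(T_i)\Rightarrow_DZ\quad\text{in probability.}$$

Part (iii) yields confidence bands for $F$. The theorem applies, for example, to three failure times observed in three samples, each of which censors a different coordinate.

The simplest design at the threshold is the *crossed design*: $d=q=2$, $E_1=\{1\}$ and $E_2=\{2\}$. Suppose the censored coordinate in sample $s$ is examined once, at a time with density $g_s$. Let $f_1,f_2$ be the marginal densities of $f$, and put

$$p_1(x)=P(T_{i2}\le x_2\mid T_{i1}=x_1),\qquad p_2(x)=P(T_{i1}\le x_1\mid T_{i2}=x_2),$$

$$D_1=\frac{\alpha_1g_1(t_2)}{f_1(t_1)p_1(t)\{1-p_1(t)\}},\qquad D_2=\frac{\alpha_2g_2(t_1)}{f_2(t_2)p_2(t)\{1-p_2(t)\}},\qquad\sigma^2=\frac1{8\pi(D_1D_2)^{1/2}}.$$

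**THEOREM 3.4.** *(At the threshold.) In this design, suppose (A1) and (A4) hold, $f$ is continuous on $[0,1]^2$, and $g_1,g_2$ are continuous and at least $1/M$ on $[0,1]$. Let $t\in(0,1)^2$, and compute $\hat\theta_1(h_t)$ with the pilot weight.*

*(i) We have*

$$(n/\log n)^{1/2}\{\hat\theta_1(h_t)-F(t)\}\to_dN(0,\sigma^2),\qquad n\hat Q/\log n\to_p\sigma^2.$$

*The same holds, with centering at the true value, along any sequence of true densities converging uniformly to $f$.*

*(ii) For every $\delta>0$, with $F^*$ denoting the distribution function of the density $f^*$,*

$$\liminf_{n\to\infty}\ \inf_{\tilde\theta}\ \sup_{\|f^*-f\|_\infty\le\delta}\ \frac n{\log n}E_{f^*}\{\tilde\theta-F^*(t)\}^2\ge\sigma^2.$$

The logarithm and the constant $\pi$ arise because the Fisher information for a local perturbation of $F$ is a Dirichlet integral in the plane; see (6.7).

## 4. Unbiased estimating functions

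Here we construct admissible functions with a small value of $Q_\lambda$. They involve the unknown $G_s$ and serve only for comparison with $\hat\psi$. Assume either (A2), or (A2)\* with the conventions $\mathcal T=[0,1]^d$, $J_j=[0,1]$, $\eta=1$ and $N_s=\emptyset$.

For $k\ge1$, let $\varphi_k$ be the triangular function supported on $[\eta2^{-k-1},\eta2^{-k+1}]$ with value $1$ at $\eta2^{-k}$. Let $\varphi_0$ be $0$ up to $\eta/2$, equal to $1$ from $\eta$ on, and linear in between. Derivatives are set to zero at corners. Since $\sum_k\varphi_k(y)=1_{[y>0]}$,

$$h_t(x)=\sum_{\ell\in\mathbb N^d}\prod_j\varphi_{\ell_j}(t_j-x_j)\quad\text{for almost all }x. \tag{4.1}$$

The $\ell$th term is nonnegative and has integral $\lesssim2^{-|\ell|}$ over the cube.

Fix a sample $s$ and a coordinate $j$, and write $u,u'\in J_j$ for its selected examination times. Define

$$\omega_k=\begin{cases}\varphi_k(t_j-x_j),&j\in E_s,\\ \varphi_k'(t_j-u)1_{[x_j\le u]},&j\in S_s,\\ \varphi_k'(t_j-u)\,\nu_k(u')\{1_{[x_j\le u]}-1_{[x_j\le u']}\},&j\in N_s,\ k\ge2.\end{cases}$$

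Here $\nu_k$ is the probability density $\{(k-1)(t_j-u')\log2\}^{-1}$ on $[t_j-\eta,\,t_j-\eta2^{1-k}]$. For $j\in N_s$ and $k\le1$, use the second line multiplied by the uniform density of $u'$ on $[t_j-\eta,t_j]$. Gaining a logarithm by giving more weight to short intervals is an idea of Birgé (1999).

In every case, integrating $\omega_k$ over its examination times gives $\varphi_k(t_j-x_j)$. For the third line this uses $\int\varphi_k'=0$. At any argument at most two of the $\omega_k$ are nonzero. Moreover, with norms taken over all arguments,

$$\|\omega_k\|_2^2\lesssim1/\iota_{sj}(k),\qquad\|\omega_k\|_\infty\lesssim2^k/\iota_{sj}(k). \tag{4.2}$$

These bounds hold because $|\varphi_k'|\lesssim2^k$ on a set of length $\lesssim2^{-k}$. In the third line we also use that the integral over $x_j$ is at most $t_j-u'$, and that $\int\nu_k(u')^2(t_j-u')\,du'=\{(k-1)\log2\}^{-1}$.

Let $W_s(U)$ be the derivative of Lebesgue measure on the product set in (A2) with respect to the law of the selected times. Then $0\le W_s\le M$. If sample $s$ has no censored coordinate, put $W_s=1$. For each $\ell$, let $s(\ell)$ be a sample making the largest contribution to $I(\ell)$. Given $\Lambda\subset\mathbb N^d$, define for subject $i$ in sample $s$

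$$\psi_i^\circ=\frac{W_s(U_i)}{n_s}\sum_{\ell\in\Lambda:\,s(\ell)=s}\ \prod_j\omega_{\ell_j}. \tag{4.3}$$

For any admissible $\psi_i^\circ$ determined by $U_i$, and any target function $h$, write

$$V=\sum_iE\|\psi_i^\circ\|_2^2,\qquad B=\max_i\sup_{U_i}\|\psi_i^\circ\|_\infty,\qquad b=\Big\|h-\sum_iE\psi_i^\circ\Big\|_1. \tag{4.4}$$

**LEMMA 4.1.** *Let $t,t'\in\mathcal T$ and $\sum_\Lambda1/I(\ell)<\infty$.*

*(i) For the functions (4.3) and the target $h_t$,*

$$V\lesssim\sum_{\ell\in\Lambda}\frac1{I(\ell)},\qquad B\lesssim\sup_{\ell\in\Lambda}\frac{2^{|\ell|}}{I(\ell)},\qquad b\lesssim\sum_{\ell\notin\Lambda}2^{-|\ell|}.$$

*(ii) Suppose (A4) holds, every $N_s$ is empty, and $\tau>1/2$. Put $\gamma=(2\tau-1)/4$. Then $\sum_{\mathbb N^d}1/I(\ell)\lesssim1/n$. The difference of the functions (4.3) for $t$ and $t'$ has $V\lesssim\|t-t'\|^{2\gamma}/n$, uniformly in $\Lambda$.*

*Proof.* At most $2^d$ terms of (4.3) are nonzero at any argument, and sample $s(\ell)$ contributes at least $I(\ell)/q$ to $I(\ell)$. The bounds on $V$ and $B$ therefore follow from (4.2), and the series converges in $L_2$. By the choice of $W_s$, the function $\sum_iE\psi_i^\circ$ is the part of (4.1) indexed by $\Lambda$. This gives the bound on $b$.

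For (ii), equation (3.2) gives $I(\ell)\gtrsim n2^{(2\tau-1)|\ell|}=n2^{4\gamma|\ell|}$. Moving $t_j$ by $\delta$ changes $\omega_k$ by a function of squared norm $\lesssim\min(1,2^k|\delta|)/\iota_{sj}(k)$. Telescoping the products and using Minkowski's inequality, we get

$$V^{1/2}\lesssim\sum_\ell I(\ell)^{-1/2}\big(2^{|\ell|}\|t-t'\|\big)^\gamma\lesssim n^{-1/2}\|t-t'\|^\gamma.\qquad\square$$

## 5. Efficiency gain from exact coordinates

We now evaluate the series (3.1) and compare some designs. For $y\ge0$, put $e(y)=\max_s\sum_{j\in E_s}y_j-\tau\sum_jy_j$, which is nonnegative by (3.2). Under (A4), with every $N_s$ empty, $I(\ell)\asymp n2^{(2\tau-1)|\ell|}4^{e(\ell)}$. Hence, term by term,

$$R_\lambda^2\asymp\frac\lambda n\,\Phi\Big(\frac{nR_\lambda}\lambda\Big),\qquad\Phi(z)=\sum_\ell\min\{2^{(1-2\tau)|\ell|}4^{-e(\ell)},\,z2^{-|\ell|}\}. \tag{5.1}$$

**LEMMA 5.1.** *For $z\ge2$,*

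$$\Phi(z)\asymp\begin{cases}1,&\tau>1/2,\\(\log z)^{\kappa+1},&\tau=1/2,\\z^{(1-2\tau)/(2-2\tau)}(\log z)^\kappa,&\tau<1/2.\end{cases}$$

*If $\tau\le1/2$ and $z$ is large, a fixed positive fraction of $\Phi(z)$ comes from $m_*/2\le|\ell|\le m_*$, where $m_*=(\log_2z)/(2-2\tau)$.*

*Proof.* The distance to a nonempty polyhedron is at most a constant times the largest violation of its defining inequalities (Hoffman (1952)). So, by homogeneity, $\operatorname{dist}(\ell,mY)\lesssim e(\ell)$ when $|\ell|=m$. It follows that

$$\#\{\ell:|\ell|=m,\ e(\ell)\le r\}\lesssim(1+m)^\kappa(1+r)^d. \tag{5.2}$$

Conversely, every point of $mY$ can be rounded to some $\ell\in\mathbb N^d$ with $|\ell|=m$ by moving each coordinate less than $1$. This produces $\gtrsim(1+m)^\kappa$ distinct indices with $e(\ell)\le d$.

Put $a_m=2^{(1-2\tau)m}$ and $b_m=z2^{-m}$, and let $\Phi_m$ be the sum of the terms with $|\ell|=m$. Using $\min(a,b)\le a^{1/4}b^{3/4}$, the two counts give

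$$(1+m)^\kappa\min(a_m,b_m)\lesssim\Phi_m\lesssim(1+m)^\kappa\min(a_m,\,a_m^{1/4}b_m^{3/4}).$$

For $\tau>1/2$, $a_m$ decreases geometrically and the result follows. For $\tau\le1/2$, we have $a_m\le b_m$ exactly when $m\le m_*$, so $\Phi_m\asymp(1+m)^\kappa a_m$ in that range. Beyond $m_*$, the factor $a_m^{1/4}b_m^{3/4}$ decreases geometrically, and the remaining terms sum to $\lesssim(1+m_*)^\kappa2^{(1-2\tau)m_*}$. Summation proves both assertions. $\square$

Table 1 lists some consequences of Theorem 3.2.

**Table 1.** Pointwise minimax risk with separated examinations

| $d$ | Exact sets $E_s$ | $\tau$ | Order of the risk |
|---|---|---|---|
| any | all empty | $0$ | $n^{-1/3}(\log n)^{2(d-1)/3}$ |
| 2 | $\{1\}$ | $0$ | $n^{-1/3}$ |
| 3 | $\{1\},\{2\},\{3\}$ | $1/3$ | $n^{-3/7}$ |
| 3 | $\{1\},\{2,3\}$ | $1/2$ | $n^{-1/2}\log n$ |
| 2 | $\{1\},\{2\}$ | $1/2$ | $n^{-1/2}(\log n)^{1/2}$ |
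| 3 | $\{1,2\},\{1,3\},\{2,3\}$ | $2/3$ | $n^{-1/2}$ |
| any | one sample is complete | $1$ | $n^{-1/2}$ |

The second and fifth designs both have one exact and one censored coordinate per subject. Merely varying which coordinate is exact improves the risk from $n^{-1/3}$ to nearly $n^{-1/2}$. For exchangeable pairs this gain needs no change in the study, since the two members can be relabeled in half of the pairs.

*The fraction of complete cases.* Huang (1999) used simulation to study how the gain from censored observations depends on the fraction of exact ones. Theorem 3.1 gives its order. Take a design as in Theorem 3.2 and add $n_0$ complete cases, where $(2n)^{1/2}\le n_0\le n/2$. This adds $n_02^{|\ell|}$ to $I(\ell)$. Since $R_1\ge(n+n_0)^{-1/2}\ge1/n_0$, we get $R_1^2\asymp\Phi(z)/n$ with $z=n/n_0$. Compared with the empirical distribution function of the complete cases, the squared risk is thus reduced by a factor of order $z/\Phi(z)$.

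*The role of separation.* Huang conjectured that separation of the examinations is unnecessary in his model. Here it does not affect the exponent, but it matters at the threshold.

In the crossed design with non-separated examinations, $I(\ell)\asymp n2^{|\ell_1-\ell_2|}\{1+\min(\ell_1,\ell_2)\}$. Hence $\sum_{|\ell|=m}1/I(\ell)\asymp1/\{n(1+m)\}$. The terms of (3.1) are of order $1/I(\ell)$ for $|\ell|\le\frac14\log_2n$, and those with $|\ell|>2\log_2n$ are negligible. The risk is therefore of order $\{(\log\log n)/n\}^{1/2}$.

Next let $d=4$ and let the $E_s$ be all pairs, so that $\tau=1/2$ and $Y=\{(\frac14,\frac14,\frac14,\frac14)\}$. With separation the risk is of order $\{(\log n)/n\}^{1/2}$. If instead all censored coordinates are non-separated, then $I(\ell)\gtrsim n4^{e(\ell)}(1+\min_j\ell_j)^2$. Hoffman's bound gives $1+|\ell|\lesssim(1+\min_j\ell_j)(1+e(\ell))$, so (5.2) yields $\sum_{|\ell|=m}1/I(\ell)\lesssim1/\{n(1+m)^2\}$. The risk is now of order $n^{-1/2}$. In this design, separation decides whether root-$n$ estimation is possible.

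## 6. Proofs

### 6.1. Proof of Theorem 3.1

We begin with a bound for the estimator in terms of comparison functions.

**LEMMA 6.1.** *Let $f\in\mathcal F$. Suppose each of $N$ target functions $h$ has comparison functions for which (4.4) satisfies $(\lambda V)^{1/2}+\lambda B+b+n^{-1}\le\varepsilon$. Then*

$$E\max_h\Big|\hat\theta_\lambda(h)-\int hf\Big|\lesssim\varepsilon(1+\lambda^{-1}\log N)^2.$$

*The same bound holds for $E\max_h|\sum_i\epsilon_i\hat\psi_i(T_i)|$.*

*Proof.* Fix $h$ and $y\ge1$. Apply (2.1) with $z=\lambda y$, first to $\psi_i^\circ-E\psi_i^\circ$ in $L_2$, and then to the centered variables $\|\psi_i^\circ\|_2^2$. The latter are bounded by $B^2$ and have total variance at most $B^2V$. Outside an event of probability $4e^{-\lambda y}$,

$$\Big\|h-\sum\psi_i^\circ\Big\|_1\lesssim y\varepsilon,\qquad\sum\|\psi_i^\circ\|_2^2\lesssim V+\lambda yB^2.$$

Then $\hat Q\le Q_\lambda(0,\psi^\circ)+n^{-2}\lesssim y^2\varepsilon^2$. By (2.3), the error exceeds $Cy^2\varepsilon$ with probability at most $6e^{-\lambda y}$. Take a union bound over $h$ and integrate over $y\ge1+\lambda^{-1}\log N$. The derivation of (2.3) applies equally to $\sum\epsilon_i\hat\psi_i(T_i)$, which proves the last assertion. $\square$

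Take $\Lambda=\{\ell:\lambda/I(\ell)\le R_\lambda2^{-|\ell|}\}$ in Lemma 4.1(i). By (3.1),

$$(\lambda V)^{1/2}+\lambda B+b+n^{-1}\lesssim R_\lambda. \tag{6.1}$$

Lemma 6.1 with $\lambda=N=1$ now gives the upper bound in Theorem 3.1.

For the lower bound, put $\beta_k=\eta2^{-k-2}$. Let $\Gamma_k$ be the trapezoidal function equal to $1$ on $[-\beta_k,\beta_k]$ and to $0$ outside $[-2\beta_k,2\beta_k]$. The derivatives $\Gamma_k'$ have disjoint supports, up to endpoints. For coefficients $\theta_\ell\ge0$ with $\sup_\ell2^{|\ell|}\theta_\ell<\infty$, set

$$\dot f(x)=\sum_\ell\theta_\ell\prod_j\Gamma_{\ell_j}'(x_j-t_j). \tag{6.2}$$

Then $\int\dot f=0$ and $\|\dot f\|_\infty\lesssim\sup_\ell2^{|\ell|}\theta_\ell$. Adding $\dot f$ to a density changes its distribution function by $\sum_\ell\theta_\ell\prod_j\Gamma_{\ell_j}(x_j-t_j)$, which equals $\sum\theta_\ell$ at $x=t$. Let $\Pi_i$ denote conditional expectation given $\mathcal A_i$ under Lebesgue measure.

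**LEMMA 6.2.** *Under (A3), for $t\in\mathcal T$, $\ \sum_iE\|\Pi_i\dot f\|_2^2\lesssim\sum_\ell I(\ell)\theta_\ell^2$.*

*Proof.* Fix a subject in sample $s$. Its projection is a tensor product of one-dimensional projections. Let $K_j(k,k')$ be the inner product of the projections of $\Gamma_k'(\cdot-t_j)$ and $\Gamma_{k'}'(\cdot-t_j)$. By symmetry we may take $k\le k'$.

For $j\in E_s$, $K_j$ is $2/\beta_k$ when $k=k'$ and is zero otherwise. For $j\notin E_s$,

$$K_j(k,k')=\sum_{(u,v]}\frac{\{\Gamma_k(v-t_j)-\Gamma_k(u-t_j)\}\{\Gamma_{k'}(v-t_j)-\Gamma_{k'}(u-t_j)\}}{v-u},$$

where the sum is over the nonempty examination intervals. A term is nonzero only if one endpoint is an examination time within $2\beta_{k'}\le\eta/2$ of $t_j$. If $v-u\ge\eta/2$, its absolute value is at most $2/\eta$. Otherwise both endpoints are examination times in $J_j$, so $j\in N_s$, and the absolute value is at most $\min\{(v-u)^{-1},\beta_k^{-1}\}$. Letting $u,u'$ run over the examination times of coordinate $j$, we obtain

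$$|K_j(k,k')|\lesssim\sum_u1_{[|u-t_j|\le2\beta_{k'}]}\Big\{1+1_{[j\in N_s]}\sum_{u'\ne u}1_{[u'\in J_j]}\min\big(|u-u'|^{-1},\beta_k^{-1}\big)\Big\}.$$

A term involving one time has Lebesgue integral $\lesssim2^{-k'}$, and a term involving two has integral $\lesssim(1+k)2^{-k'}$. Multiply over $j$, expand, and apply (A3) to each product. This gives

$$E\prod_j|K_j(\ell_j,\ell_j')|\lesssim\prod_j2^{-|\ell_j-\ell_j'|/2}\{\iota_{sj}(\ell_j)\iota_{sj}(\ell_j')\}^{1/2}.$$

The symmetric matrix with entries $\prod_j2^{-|\ell_j-\ell_j'|/2}$ has bounded row sums, and hence bounded operator norm. Therefore $E\|\Pi_i\dot f\|_2^2\lesssim\sum_\ell\theta_\ell^2\prod_j\iota_{sj}(\ell_j)$. Now sum over subjects. $\square$

For subject $i$, the likelihood ratio of $f+\dot f$ to $f$ is $1+(\Pi_i\dot f/\Pi_if)(T_i)$. For $f\in\mathcal F$, the chi-square divergence is thus at most $ME\|\Pi_i\dot f\|_2^2$. The same bound holds for the Kullback–Leibler divergence, and for the Fisher information in the direction $\dot f$.

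Take $f=1$ and

$$\theta_\ell=\varepsilon\min\{\lambda/(R_\lambda I(\ell)),\,2^{-|\ell|}\}. \tag{6.3}$$

By (3.1), $\sum\theta_\ell=\varepsilon R_\lambda$ and $\sum I(\ell)\theta_\ell^2\le\varepsilon^2\lambda$. Let $\lambda=1$ and let $\varepsilon$ be a small constant. Then $1+\dot f\in\mathcal F$, and the Kullback–Leibler divergence between the two laws of the data is at most $1/2$. By Pinsker's inequality their total variation distance is at most $1/2$. The two values of $F(t)$ differ by $\varepsilon R_1$, so every estimator has risk at least $\varepsilon R_1/4$ at one of them. $\square$

### 6.2. Proof of Theorem 3.2

*Proof of (i).* For $\lambda\in\{1,\log n\}$, the number $z=nR_\lambda/\lambda$ lies between $(n/\lambda)^{1/2}$ and $2^dn$. Thus $\log z\asymp\log n$. Inserting Lemma 5.1 in (5.1) and solving for $R_\lambda$ gives

$$R_1\asymp r_n,\qquad\text{and}\qquad R_{\log n}\asymp r_n(\log n)^{1/(3-2\tau)}\ \text{ if }\tau\le1/2.$$

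Part (i) follows from Theorem 3.1.

*Proof of (ii).* Note that $|F(t)-F([t]_{m_n})|\le Md/n$. First let $\tau\le1/2$ and $\lambda=\log n$. The grid has $O(n^d)$ points, so (6.1) and Lemma 6.1 bound the risk of $\widetilde F_n$ by a multiple of $R_\lambda$.

For the lower bound, use the last assertion of Lemma 5.1. For some coordinate $j$, the indices with $\ell_j\ge m_*/(2d)$ carry a fixed fraction of the sum of the coefficients (6.3). Set all other coefficients to zero. Since $m_*\asymp\log n$, the perturbation (6.2) then changes $F$ only on a slab $|x_j-t_j|\le n^{-c}$, for some $c>0$.

For large $n$ we can choose at least $n^{c/2}$ centers $t\in\mathcal T$ with disjoint slabs. The resulting distribution functions are $\gtrsim\varepsilon R_\lambda$ apart in the supremum norm on $\mathcal T$. Each law of the data has Kullback–Leibler divergence $\lesssim\varepsilon^2\log n$ from the law under $f=1$. For small $\varepsilon$, Fano's method (Tsybakov (2009), Theorem 2.5) gives a risk $\gtrsim R_\lambda$.

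Now let $\tau>1/2$. The lower bound follows from (i). For the upper bound, put $\delta_n=n^{-1/(3-2\tau)}$ and take $\Lambda=\{\ell:2^{-|\ell|}\ge\delta_n\}$. By Lemma 4.1, each of the $O(2^{dm})$ targets $h_{[t]_m}-h_{[t]_{m-1}}$ has comparison functions with

$$V^{1/2}\lesssim n^{-1/2}2^{-\gamma m},\qquad B\lesssim\delta_n,\qquad b\lesssim\delta_n(\log n)^{d-1}.$$

Let $\Delta_{n,m}$ be the largest absolute estimation error among these targets. Lemma 6.1 gives, for every $m_0\ge0$,

$$n^{1/2}\sum_{m=m_0}^{m_n}E\Delta_{n,m}\lesssim\sum_{m\ge m_0}(1+m)^22^{-\gamma m}+n^{1/2}\delta_n(\log n)^{d+2}. \tag{6.4}$$

The last term tends to zero because $3-2\tau<2$. Taking $m_0=0$ proves (ii).

*Proof of (iii).* Lemma 5.1 with $z\to\infty$ shows that $\sum1/I(\ell)=\infty$. In (6.2), take $\theta_\ell=1/I(\ell)$ on a finite set $\Lambda$ and zero elsewhere. By Lemma 6.2, the Cramér–Rao bound in this direction is $\gtrsim\sum_\Lambda1/I(\ell)$, which can be made arbitrarily large. Both $\int h_t\dot f$ and the Fisher information are continuous in $\dot f\in L_2$, so $\dot f$ can be replaced by a smooth approximation with integral zero.

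Finally, allow nonempty $N_s$. This multiplies $I(\ell)$ by a factor between $1$ and $(1+|\ell|)^d$, so $n^{-1/2}\le R_1\lesssim r_n$. Also, (3.1) implies $R_1\ge\min\{I(\ell)^{-1/2},2^{-|\ell|}\}$ for every $\ell$. Choose $\ell$ with $e(\ell)\le d$ and $2^{|\ell|}\asymp n^{1/(3-2\tau)}$. Then $R_1\gtrsim n^{-1/(3-2\tau)}(\log n)^{-d/2}$. $\square$

### 6.3. Proof of Theorem 3.3

The upper bounds above did not use (A3), and they hold on $[0,1]^d$ under (A2)\*. In particular, each grid estimate used for the pilot weight has mean absolute error $O(n^{-1/7})$. The histogram is therefore uniformly within $o_p(1)$ of the cell averages of $f$. Hence $\|w-f\|_1\to_p0$, and $\|w-f\|_\infty\to_p0$ if $f$ is continuous.

Let $A:L_2(F)\to\mathcal H$ be the score operator, whose $s$th component is the conditional expectation of $a(T)$ under $f$ given an observation from sample $s$. Its adjoint $A^*$ is the left side of (3.3). Lemma 4.1 with $\Lambda=\mathbb N^d$ shows that (3.3) is solved by the element of $\mathcal H$ with components $n_s\psi_i^\circ/\alpha_s-F(t)$.

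The solution $\xi^t$ of least norm lies in the closure of the range of $A$ and is orthogonal to $A1=1$. It therefore lies in the closure of $\{Aa:\int af=0\}$. In particular, it has conditional mean zero given $U$, so it is orthogonal to all scores for the $G_s$. Since $\langle\xi^t,Aa\rangle_{\mathcal H}=\int h_taf$ for centered $a$, it is the efficient influence function (Van der Vaart (1991)).

The solution of least norm depends linearly on the right side of the equation. Lemma 4.1(ii) thus gives

$$\|\xi^t-\xi^{t'}\|_{\mathcal H}\lesssim\|t-t'\|^\gamma. \tag{6.5}$$

By Kolmogorov's criterion, $Z$ has a continuous version.

**LEMMA 6.3.** *Fix $h=h_t$ or $h=h_t-h_{t'}$. Let $\theta=\int hf$, and let $\xi$ be the solution of least norm of $A^*\xi=h-\theta$. For subject $i$ in sample $s$, put $\psi_i^*=\alpha_s\xi_s(U_i,\cdot)/n_s$. Then the functions defining $\hat\theta_1(h)$ satisfy*

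$$n\sum_i\|\hat\psi_i-\psi_i^*\|_2^2\to_p0,\qquad n^{1/2}\|\hat\rho\|_1\to_p0.$$

*Proof.* Put $v=\|\xi\|_{\mathcal H}^2$ and $\mathcal V(\psi)=n\sum\int\psi_i^2w$. By the law of large numbers in $L_1$, the function $n\sum(\psi_i^*)^2$ converges in $L_1$ to $\sum_s\alpha_sE\xi_s(U,\cdot)^2$. Since $w$ is bounded and $\|w-f\|_1\to_p0$, we get $\mathcal V(\psi^*)\to_pv$.

*Step 1: $n\hat Q\le v+o_p(1)$.* By the central limit theorem in Hilbert space, $X_n=n^{1/2}(h-\theta-\sum\psi_i^*)$ is tight in $L_2$. Given $\varepsilon>0$, there is thus a finite set of functions $z\in C_c^\infty((0,1)^d)$ such that, with probability at least $1-\varepsilon$, one of them lies within $\varepsilon$ of $X_n$ in $L_2$.

Each such $z$ equals $E\zeta_z(U,\cdot)$ for a bounded function $\zeta_z$ that is admissible in sample 1. Indeed, with $u$ denoting the selected examination times, take

$$\zeta_z(U,x)=W_1(U)\Big\{\prod_{j\notin E_1}(-\partial_j)\,z\Big\}(x_{E_1},u)\prod_{j\notin E_1}1_{[x_j\le u_j]}.$$

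Choose $c_n\to0$ so slowly that $E\int\xi_s^21_{[|\xi_s|>c_nn^{1/2}]}=o(c_n)$ for each $s$. Let $\bar\psi_i$ be $\psi_i^*$ set to zero where $|\xi_s|>c_nn^{1/2}$. Then $E\sum\|\psi_i^*-\bar\psi_i\|_1=o(n^{-1/2})$.

With $z$ the member of the finite set nearest to $X_n$, consider $c=\theta$ and

$$\psi_i=\bar\psi_i+1_{[i\text{ in sample }1]}\,\zeta_z(U_i,\cdot)/(n_1n^{1/2}).$$

We have $\mathcal V(\psi)\le v+o_p(1)$ and $n^{1/2}\max\|\psi_i\|_\infty\to0$. By the law of large numbers, $n^{1/2}\|h-\theta-\sum\psi_i\|_1\le\|X_n-z\|_2+o_p(1)$. Since $\varepsilon$ is arbitrary, Step 1 follows.

*Step 2: if admissible $\psi_i$ and constants $c$, possibly random, satisfy $\|h-c-\sum\psi_i\|_1\to_p0$, then $\mathcal V(\psi)\ge v-o_p(1)$.* Let $a$ be bounded with $\int af=0$, and put $a_i=(Aa)_s(U_i,\cdot)$. Admissibility and the Cauchy–Schwarz inequality give

$$\langle\xi,Aa\rangle_{\mathcal H}=\int haf=\sum_i\int\psi_ia_if+o_p(1)\le\mathcal V(\psi)^{1/2}\Big(\frac1n\sum_i\int\frac{a_i^2f^2}w\Big)^{1/2}+o_p(1).$$

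The last factor tends in probability to $\|Aa\|_{\mathcal H}$. Step 2 follows because such elements $Aa$ approximate $\xi$.

*Step 3.* By Step 1, $\|\hat\rho\|_1\to_p0$, so Step 2 applies to $\hat\psi$. Together the two steps give $\mathcal V(\hat\psi)\to_pv$ and $n\|\hat\rho\|_1^2\to_p0$. Step 2 also applies to $(\hat\psi+\psi^*)/2$. Hence

$$\mathcal V(\hat\psi-\psi^*)=2\mathcal V(\hat\psi)+2\mathcal V(\psi^*)-4\mathcal V\big((\hat\psi+\psi^*)/2\big)\le o_p(1).\qquad\square$$

Since $\int\psi_i^*f=0$, equation (2.2) and the conditional Chebyshev inequality give

$$\hat\theta_1(h)-\theta=\sum_i\psi_i^*(T_i)+o_p(n^{-1/2})=\frac1n\sum_s\sum_{i\text{ in sample }s}\xi_s(U_i,T_i)+o_p(n^{-1/2}). \tag{6.6}$$

Fix $m_0$ and keep only the terms $m\le m_0$ of $\widehat F_n(t)$. They involve finitely many targets. By (6.6), this truncated process, centered at $F([t]_{m_0})$ and multiplied by $n^{1/2}$, converges weakly to $Z([t]_{m_0})$. By (6.4), the omitted part is uniformly negligible as $n\to\infty$ and then $m_0\to\infty$. Also $Z([t]_{m_0})\to Z(t)$ uniformly. This proves (ii). The same approximation, together with (6.5), proves the asymptotic linearity in (i).

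For (iii), Lemma 6.3 gives $n^{1/2}\sum\epsilon_i(\hat\psi_i-\psi_i^*)(T_i)\to_p0$ for each fixed target. The Lindeberg theorem, applied conditionally on the data to $n^{1/2}\sum\epsilon_i\psi_i^*(T_i)$, gives the limit $Z([t]_{m_0})$ for the truncated process. By the last assertion of Lemma 6.1, the bound (6.4) also holds for the sums with random signs. Markov's inequality turns these unconditional bounds into conditional ones in probability. $\square$

### 6.4. Proof of Theorem 3.4

Put $D=(D_1D_2)^{1/2}$, $b_n=n^{-1/4}$ and

$$r(x)=\{(x_1-t_1)^2/D_1+(x_2-t_2)^2/D_2\}^{1/2}.$$

In the associated polar coordinates, $dx=Dr\,dr\,d\phi$. Constants in this proof may depend on $t$, $f$ and the $g_s$.

*Step 1: a representation of $h_t$.* For a vector field $v=(v_1,v_2)$, define

$$\mathcal Kv(x)=\int_{x_2}^1v_1(x_1,u)\,du+\int_{x_1}^1v_2(u,x_2)\,du.$$

Fix $r_0>0$ with $\{r\le r_0\}\subset(0,1)^2$. Let $\mu_a$ be the uniform density on $\{r\le a\}$, and put $H_a(x)=\int_{y\ge x}\mu_a(y)\,dy$. We treat the three terms of

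$$h_t=(H_{b_n}-H_{r_0})+H_{r_0}+(h_t-H_{b_n})$$

in turn. Put

$$v^\circ(x)=-\frac{k(r)}{2\pi Dr^2}(x-t),\qquad k(r)=\min(1,r^2/b_n^2)-\min(1,r^2/r_0^2).$$

This field is Lipschitz and compactly supported, and $-\operatorname{div}v^\circ=\mu_{b_n}-\mu_{r_0}$. Integration over $\{y\ge x\}$ gives $\mathcal Kv^\circ=H_{b_n}-H_{r_0}$.

The second term is the image under $\mathcal K$ of the bounded field $(\int_{x_1}^1\mu_{r_0}(y,x_2)\,dy,\ 0)$.

For the third term, put $\Delta_j=1_{[x_j\le t_j]}-1_{[x_j\le y_j]}$, so that

$$h_t(x)-h_y(x)=\Delta_11_{[x_2\le y_2]}+1_{[x_1\le y_1]}\Delta_2+\Delta_1\Delta_2.$$

Integrate against $\mu_{b_n}(y)\,dy$. The last product contributes a function of $L_1$ norm $O(b_n^2)$. The first two contribute the image under $\mathcal K$ of the field with components $\int\Delta_1\mu_{b_n}(y_1,x_2)\,dy_1$ and $\int\Delta_2\mu_{b_n}(x_1,y_2)\,dy_2$. This field is $O(1/b_n)$ and vanishes beyond a distance $O(b_n)$ from $t$.

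The sum $v$ of the three fields therefore satisfies

$$\|h_t-\mathcal Kv\|_1\lesssim n^{-1/2},\qquad|v(x)|\lesssim1/\max\{r(x),b_n\},\qquad\|v-v^\circ\|_2\lesssim1.$$

*Step 2: an upper bound for $\hat Q$.* In sample 1, take

$$\psi_i(x)=\frac1{n_1}\Big[\frac{v_1(x_1,U_i)}{g_1(U_i)}\{1_{[x_2\le U_i]}-p_1(t)\}+p_1(t)\int_0^1v_1(x_1,u)\,du\Big],$$

and define $\psi_i$ symmetrically in sample 2. Then $\sum E\psi_i=\mathcal Kv$ and $\max\|\psi_i\|_\infty\lesssim n^{-3/4}$. The standard deviation of $\sum\psi_i(x)$ is

$$\lesssim n^{-1/2}\big(|x_1-t_1|^{-1/2}+|x_2-t_2|^{-1/2}\big).$$

This bound is integrable, so $\|h_t-\sum\psi_i\|_1=O_p(n^{-1/2})$.

In $\sum E\int\psi_i^2f$, the first term in the bracket contributes

$$\frac1{n_1}\int v_1(x)^2\,\frac{f_1(x_1)}{g_1(x_2)}\big[p_1(x)\{1-p_1(x)\}+\{p_1(x)-p_1(t)\}^2\big]\,dx.$$

The factor multiplying $v_1^2$ is bounded, and is continuous at $t$ with value $\alpha_1/D_1$. The integral of $v_1^2$ outside any fixed neighborhood of $t$ stays bounded. The second term in the bracket is $O(1+|\log|x_1-t_1||)$, and so is bounded in $L_2$. Sample 2 is treated in the same way. Consequently

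$$\sum_iE\int\psi_i^2f\sim\frac1n\int\Big\{\frac{(v_1^\circ)^2}{D_1}+\frac{(v_2^\circ)^2}{D_2}\Big\}=\frac1{2\pi Dn}\int_0^{r_0}\frac{k(r)^2}r\,dr\sim\frac{\sigma^2\log n}n.$$

The independent summands $\int\psi_i^2f$ are $O(n^{-3/2})$, so their sum is equivalent in probability to its mean. Since $\|w-f\|_\infty\to_p0$, we conclude that $\hat Q\le\{\sigma^2+o_p(1)\}(\log n)/n$.

*Step 3: a least favorable direction.* Let $\chi$ be smooth, equal to $0$ on $(-\infty,\varepsilon]$ for some $\varepsilon>0$, and equal to $1$ on $[1,\infty)$. Put $\sigma_\chi^2=\sigma^2/\int(\chi')^2$. A suitable choice of $\chi$ makes this arbitrarily close to $\sigma^2$. Define

$$\Gamma(x)=\chi\big(\log r(x)/\log b_n\big),\qquad\dot f=\partial_1\partial_2\Gamma,$$

with $\Gamma(t)=1$. The support of $\Gamma$ shrinks to $t$. For large $n$ we have $\int\dot f=0$, $\int h_t\dot f=1$ and $\|\dot f\|_\infty\lesssim n^{1/2}/\log n$.

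The score of subject $i$ in the direction $\dot f$ is $a_i=\Pi_i\dot f/\Pi_if$. It satisfies $\int a_if=0$ and $\|a_i\|_\infty\lesssim n^{1/2}/\log n$. In sample 1 it equals $\partial_1\Gamma/(f_1p_1)$ or $-\partial_1\Gamma/\{f_1(1-p_1)\}$, evaluated at $(x_1,U_i)$, according to whether $x_2\le U_i$. Therefore

$$\begin{aligned}\sum_iE\int a_i^2f&=\int\Big\{\frac{n_1g_1(x_2)(\partial_1\Gamma)^2}{f_1(x_1)p_1(1-p_1)}+\frac{n_2g_2(x_1)(\partial_2\Gamma)^2}{f_2(x_2)p_2(1-p_2)}\Big\}dx\\&\sim n\int\{D_1(\partial_1\Gamma)^2+D_2(\partial_2\Gamma)^2\}=\frac{2\pi Dn\int(\chi')^2}{\log(1/b_n)}=\frac n{\sigma_\chi^2\log n}.\end{aligned}\tag{6.7}$$

Each $\int a_i^2f$ is $O(n/\log^2n)$, so $\sum\int a_i^2f$ is also equivalent in probability to its mean.

*Step 4: proof of (i).* Let $s_n^2$ be the variance of $\sum\hat\psi_i(T_i)$ given $w$ and the $U_i$. By admissibility and the Cauchy–Schwarz inequality,

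$$1=\int h_t\dot f=\sum_i\int\hat\psi_ia_if+\int\hat\rho\dot f\le s_n\Big(\sum_i\int a_i^2f\Big)^{1/2}+\hat Q^{1/2}\|\dot f\|_\infty.$$

The last term is $O_p((\log n)^{-1/2})$ by Step 2. Using (6.7) and letting $\sigma_\chi\to\sigma$, we obtain

$$\{\sigma^2-o_p(1)\}\frac{\log n}n\le s_n^2\le\{1+o_p(1)\}\sum_i\int\hat\psi_i^2w\le\{1+o_p(1)\}\hat Q.$$

By Step 2, all these quantities are equivalent in probability to $\sigma^2(\log n)/n$. The other two terms of $\hat Q$ must then be of smaller order. Thus $\|\hat\rho\|_1$ and $\max\|\hat\psi_i\|_\infty$ are both $o_p(s_n)$. The normal limit follows from (2.2) and the conditional Lindeberg theorem.

Suppose instead that the true densities vary with $n$ and converge uniformly to $f$. The error bound for the pilot is uniform over densities with fixed positive upper and lower bounds, so $\|w-f\|_\infty\to_p0$ still holds. Since $\hat\psi$ depends only on $w$ and the $U_i$, the conclusions about $\hat\psi$, $\hat\rho$ and $\hat Q$ are unchanged. The conditional variance changes by a factor $1+o(1)$, and the same limit results.

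*Step 5: proof of (ii).* For fixed real $z$, the densities $f+z\{(\log n)/n\}^{1/2}\dot f$ converge uniformly to $f$. They shift $F(t)$ by $z\{(\log n)/n\}^{1/2}$, and their likelihood ratio with respect to $f$ is

$$\prod_i\big[1+z\{(\log n)/n\}^{1/2}a_i(T_i)\big].$$

The variables $\{(\log n)/n\}^{1/2}a_i(T_i)$ are independent, centered and uniformly $O((\log n)^{-1/2})$. By (6.7), their variances sum to $\sigma_\chi^{-2}+o(1)$. Expanding the logarithm shows that the family is locally asymptotically normal with information $\sigma_\chi^{-2}$. The local asymptotic minimax theorem (Van der Vaart and Wellner (1996), Theorem 3.11.5) bounds the left side of (ii) below by $\sigma_\chi^2$. Letting $\sigma_\chi\to\sigma$ completes the proof. $\square$

## REFERENCES

Berrett, T. B. (2024). Efficient estimation with incomplete data via generalised ANOVA decompositions. arXiv:2409.05729.

Birgé, L. (1999). Interval censoring: a nonasymptotic point of view. *Math. Methods Statist.* **8**, 285-298.

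Donoho, D. L. (1994). Statistical estimation and optimal recovery. *Ann. Statist.* **22**, 238-270.

Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, II. *Ann. Statist.* **19**, 633-667.

Gao, F. and Wellner, J. A. (2013). Global rates of convergence of the MLE for multivariate interval censoring. *Electron. J. Statist.* **7**, 364-380.

Groeneboom, P. (2013). The bivariate current status model. *Electron. J. Statist.* **7**, 1783-1805.

Groeneboom, P. and Wellner, J. A. (1992). *Information Bounds and Nonparametric Maximum Likelihood Estimation.* Birkhäuser, Basel.

Hirshberg, D. A. and Wager, S. (2021). Augmented minimax linear estimation. *Ann. Statist.* **49**, 3206-3227.

Hoffman, A. J. (1952). On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards* **49**, 263-265.

Huang, J. (1999). Asymptotic properties of nonparametric estimation based on partly interval-censored data. *Statist. Sinica* **9**, 501-519.

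Maathuis, M. H. and Wellner, J. A. (2008). Inconsistency of the MLE for the joint distribution of interval-censored survival times and continuous marks. *Scand. J. Statist.* **35**, 83-103.

Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.* **22**, 1679-1706.

Polyanskiy, Y. and Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

Robins, J. M., Rotnitzky, A. and Zhao, L. P. (1994). Estimation of regression coefficients when some regressors are not always observed. *J. Amer. Statist. Assoc.* **89**, 846-866.

Song, S. (2001). *Estimation with Bivariate Interval Censored Data.* Ph.D. thesis, University of Washington.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation.* Springer, New York.

Van der Vaart, A. W. (1991). On differentiable functionals. *Ann. Statist.* **19**, 178-204.

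Van der Vaart, A. W. (1994). Maximum likelihood estimation with partially censored data. *Ann. Statist.* **22**, 1896-1916.

Van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes.* Springer, New York.
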